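\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for the\\ Generalized Multivariable Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The generalized Newton method of Burachik, Caldwell and Kaya takes its steps in coordinates given by an auxiliary function $s$, and is known to converge quadratically near a solution. We prove this theorem, under the original assumptions, by applying the mean value inequality to a function whose Jacobian vanishes at the current iterate. The proof uses no result on the classical Newton method, which it covers as a special case. The same estimate gives a sharp upper bound on the asymptotic error constant. We also give a brief derivation of the known bounds on that constant, and three examples which delimit the results.
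\end{abstract}

\section{Introduction}

The behaviour of Newton's method for a system of equations
\begin{equation}\label{eq:problem}
f(x)={\bf 0}\,,\quad x\in\dR^n,
\end{equation}
depends on the coordinates in which the system is written. This can be exploited by choosing a locally invertible function $s$ and iterating
\begin{equation}\label{eq:GN}
x^{k+1}=s^{-1}\left(s(x^k)-J_s(x^k)[J_f(x^k)]^{-1}f(x^k)\right),
\end{equation}
where $J_s$ and $J_f$ are the Jacobians of $s$ and $f$. Burachik, Kaya and Sabach \cite{BKS} studied \eqref{eq:GN} for $n=1$. Burachik, Caldwell and Kaya \cite{BCK} treated arbitrary $n$, and their main theorem \cite[Theorem~3.2]{BCK} is the local quadratic convergence of the method.

The proof in \cite{BCK} has four stages. The iteration is first identified with Newton's method for $F:=f\circ s^{-1}$. Next, $J_F$ is shown to be Lipschitz, using bounds on $J_f$ and $J_{s^{-1}}$ and a two-sided Lipschitz estimate for $s^{-1}$ quoted from Dennis and Schnabel \cite[Lemma~4.1.16]{DS}. The classical convergence theorem \cite[Theorem~5.2.1]{DS} is then invoked for $F$. Finally, its conclusion is carried back to the variable $x$.

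Another route is to view \eqref{eq:GN} as the Newton direction $d=-[J_f(x)]^{-1}f(x)$ followed by the \emph{retraction} $R_x(d):=s^{-1}(s(x)+J_s(x)d)$; see \cite{ADMMS} and \cite[Section~6.3]{AMS}. Short arguments of this kind, written for critical points of a function, are due to Manton \cite[Theorems~7 and~9]{Manton} and Sprecher \cite{Sprecher}. Each combines a second-order estimate for the Newton direction with a separate second-order estimate for the retraction. To adapt them to \eqref{eq:GN}, one must prove the latter uniformly in $x$, and also control the length of $d$.

In the present paper a single second-order estimate suffices. We freeze both Jacobians at the current point $x$ and consider
\begin{equation}\label{eq:phi}
\varphi(u):=[J_s(x)]^{-1}s(u)-[J_f(x)]^{-1}f(u)\,.
\end{equation}
The error after one step, in the coordinates $s$, is exactly $J_s(x)(\varphi(x)-\varphi(x^*))$, where $x^*$ is the solution. Since $J_\varphi(x)=I-I=0$, this error is of second order. The composite function $F$, the classical Newton theorem and the bound on $d$ are all dispensed with.

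The device extends a classical one. For $s(x)=x$, the function $\varphi$ is the iteration map of the chord, or simplified Newton, method \cite{OR}, and our computation becomes the textbook error estimate for a Newton step \cite{DS,OR}. Moreover, $\varphi(x)-\varphi(x^*)$ equals $d-R_x^{-1}(x^*)$, the measure of the error used in \cite{Sprecher} and \cite[Lemma~2]{BFF}. What we add is the observation that, for \eqref{eq:GN}, this quantity is an increment of the one function \eqref{eq:phi}, whose Jacobian is bounded directly by the assumptions of \cite{BCK}.

Section~\ref{sec:prel} fixes the notation and assumptions, and Section~\ref{sec:conv} contains the whole proof of the main theorem. The later sections are supplementary: Section~\ref{sec:AEC} concerns the asymptotic error constant, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} closes with a short discussion.

\section{Preliminaries}\label{sec:prel}

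We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $B(x,r)$ for the open ball of centre $x$ and radius $r$. If $h$ is ${\cal C}^1$ on an open ball containing $x$ and $x'$, integration along the segment from $x$ to $x'$ gives the \emph{mean value inequality}
\begin{equation}\label{eq:MVI}
\|h(x')-h(x)\|\le\|x'-x\|\int_0^1\|J_h(x+t(x'-x))\|\,dt\,.
\end{equation}

\begin{definition}\label{def:quad}
A sequence $(x^k)$ \emph{converges quadratically} to $x^*$ if $x^k\to x^*$ and, for some $C>0$, we have $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ for all $k\ge0$.
\end{definition}

\subsection{Main Assumptions}

Let $f,s:\dR^n\to\dR^n$. The hypotheses are those of \cite[Section~2.1]{BCK}. They require a point $x^*$ and positive constants $r,\gamma_1,\gamma_2,\beta_1,\beta_2$ with the following properties, where $D_1:=B(x^*,r)$ and $D_2:=s(D_1)$.
\begin{itemize}
\item[$(H_0)$] $f(x^*)={\bf 0}$, and $f$ is ${\cal C}^1$ on $D_1$.
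\item[$(H_1)$] At each $x\in D_1$, the matrix $J_f(x)$ is invertible and $\|[J_f(x)]^{-1}\|\le\gamma_1$.
\item[$(H_2)$] The map $s:D_1\to D_2$ is a ${\cal C}^1$ bijection with a ${\cal C}^1$ inverse $s^{-1}$, and $\|J_s(x)\|\le\gamma_2$ at each $x\in D_1$.
\item[$(H_3)$] $J_f$ is $\beta_1$-Lipschitz on $D_1$, and $J_{s^{-1}}$ is $\beta_2$-Lipschitz on $D_2$.
\end{itemize}
As in \cite{BCK}, the set $D_2$ on which $s^{-1}$ is differentiable is open. The chain rule for $s^{-1}\circ s$ shows that $J_s(x)$ is invertible, with
\begin{equation}\label{eq:inv}
[J_s(x)]^{-1}=J_{s^{-1}}(s(x))\,,\quad x\in D_1\,.
\end{equation}
Throughout, we put
\[
y^*:=s(x^*)\qquad\hbox{and}\qquad K:=\gamma_1\beta_1+\gamma_2^2\beta_2\,.
\]

\begin{definition}\label{def:g}
For $x\in D_1$, let
\[
z(x):=s(x)-J_s(x)[J_f(x)]^{-1}f(x)\,.
\]
If $z(x)\in D_2$, let $g(x):=s^{-1}(z(x))$, so that \eqref{eq:GN} reads $x^{k+1}=g(x^k)$. The sequence $(x^k)$ is \emph{well defined} if $x^k\in D_1$ and $z(x^k)\in D_2$ for all $k\ge0$.
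\end{definition}

\section{Convergence of the Generalized Newton Method}\label{sec:conv}

We begin with the estimate for one step, which is valid on all of $D_1$.

\begin{lemma}\label{lem:step}
Under $(H_0)$--$(H_3)$, every $x\in D_1$ satisfies
\[
\left\|[J_s(x)]^{-1}(z(x)-y^*)\right\|\le\frac K2\,\|x-x^*\|^2.
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $\varphi(u):=[J_s(x)]^{-1}s(u)-[J_f(x)]^{-1}f(u)$ for $u\in D_1$. Since $f(x^*)={\bf 0}$, the vector to be estimated is $\varphi(x)-\varphi(x^*)$. Subtracting and adding the identity matrix, and using \eqref{eq:inv}, we get
\[
J_\varphi(u)=\big(J_{s^{-1}}(s(x))-J_{s^{-1}}(s(u))\big)J_s(u)+[J_f(x)]^{-1}\big(J_f(x)-J_f(u)\big).
\]
By \eqref{eq:MVI}, $\|s(u)-s(x)\|\le\gamma_2\|u-x\|$. Hence $(H_1)$--$(H_3)$ give $\|J_\varphi(u)\|\le K\|u-x\|$, and \eqref{eq:MVI} yields
\[
\|\varphi(x^*)-\varphi(x)\|\le\|x^*-x\|\int_0^1Kt\,\|x^*-x\|\,dt=\frac K2\,\|x-x^*\|^2.\qedhere
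\]
\end{proof}

\begin{theorem}[{\cite[Theorem~3.2]{BCK}}]\label{thm:main}
Under $(H_0)$--$(H_3)$, there exist $\ve,C>0$ such that, for every $x^0\in B(x^*,\ve)$, the sequence \eqref{eq:GN} is well defined, converges to $x^*$, and satisfies
\[
\|x^{k+1}-x^*\|\le C\,\|x^k-x^*\|^2\quad\hbox{for all }k\ge0\,.
\]
\end{theorem}

\begin{proof}
Since $D_2$ is open and $s^{-1}$ is differentiable at $y^*$, there are $\delta,L>0$ such that
\begin{equation}\label{eq:calm}
\|y-y^*\|<\delta\quad\Longrightarrow\quad y\in D_2\ \hbox{ and }\ \|s^{-1}(y)-x^*\|\le L\|y-y^*\|\,.
\end{equation}
Put $c:=\gamma_2K/2$, $C:=Lc$ and $\ve:=\min\{r,\sqrt{\delta/c},1/(2C)\}$. For $x\in B(x^*,\ve)$, Lemma~\ref{lem:step} and $(H_2)$ give $\|z(x)-y^*\|\le c\|x-x^*\|^2<\delta$. By \eqref{eq:calm}, $g(x)$ is defined and
\[
\|g(x)-x^*\|\le C\,\|x-x^*\|^2\le\tfrac12\,\|x-x^*\|\,.
\]
So $g$ maps $B(x^*,\ve)$ into itself and at least halves the distance to $x^*$. All the assertions follow by induction on $k$.
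\end{proof}

\begin{remark}\label{rem:reading}
Theorem~\ref{thm:main} spells out two points of \cite[Theorem~3.2]{BCK} in the way they are proved there. First, the closeness of $x^0$ to $x^*$ is left implicit in that statement, and enters through \cite[Lemma~3.2]{BCK}. Second, the proof there establishes quadratic convergence in the sense of Definition~\ref{def:quad}, although \cite[Definition~2.5]{BCK} is phrased in terms of a limit of error ratios. Sections~\ref{ss:local} and~\ref{ss:nolimit} show that the theorem would be false if it allowed every $x^0\in D_1$, or if it asserted that the limit exists.
\end{remark}

\section{Bounds on the Asymptotic Error Constant}\label{sec:AEC}

For a sequence $x^k\to x^*$ with $x^k\ne x^*$ for all $k$, write
\[
e^k:=x^k-x^*,\qquad q_k:=\|e^{k+1}\|/\|e^k\|^2.
\]
The \emph{asymptotic error constant} is $\lambda:=\lim_{k\to\infty} q_k$, when this limit exists. We first show that the factor $L\gamma_2$ in the constant $C=L\gamma_2K/2$ disappears asymptotically.

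\begin{proposition}\label{prop:K}
Under $(H_0)$--$(H_3)$, every such sequence generated by \eqref{eq:GN} satisfies $\limsup_{k\to\infty}q_k\le K/2$.
\end{proposition}

\begin{proof}
We have $z(x^k)-y^*=s(x^{k+1})-s(x^*)=J_s(x^*)e^{k+1}+o(\|e^{k+1}\|)$, while $[J_s(x^k)]^{-1}\to[J_s(x^*)]^{-1}$. Thus Lemma~\ref{lem:step} at $x=x^k$ reads $(1+o(1))\|e^{k+1}\|\le\frac K2\|e^k\|^2$.
\end{proof}

For completeness, we also recover the bounds of \cite[Theorem~4.1]{BCK}, which apply to a general fixed-point map $G$. The tools, Taylor's formula and Rayleigh quotients, are the ones used there. Taking the remainder in Peano's form removes the intermediate points and the continuity arguments they require.

\begin{definition}\label{def:murho}
Let $G=(G_1,\dots,G_n)$ be ${\cal C}^2$ near $x^*$, and let $I_j$ be the closed interval between the least and the greatest eigenvalue of $\nabla^2G_j(x^*)$. Define $\mu,\rho\in\dR^n$ by
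\[
\mu_j:=\min_{t\in I_j}|t|\,,\qquad\rho_j:=\max_{t\in I_j}|t|=\|\nabla^2G_j(x^*)\|\,.
\]
\end{definition}

These are the vectors $\mu(x^*)$ and $\rho(x^*)$ of \cite[Definition~4.1]{BCK}. In the notation of that paper, $\|\rho\|=\|T_G(x^*)\|$.

\begin{theorem}\label{thm:bounds}
Let $G$ be ${\cal C}^2$ near $x^*$, with $G(x^*)=x^*$ and $J_G(x^*)=0$. Suppose that $x^{k+1}=G(x^k)$ and $x^k\ne x^*$ for all $k$, and that $x^k\to x^*$. Then
\[
\tfrac12\|\mu\|\le\liminf_{k\to\infty}q_k\le\limsup_{k\to\infty}q_k\le\tfrac12\|\rho\|\,.
\]
In particular, $\frac12\|\mu\|\le\lambda\le\frac12\|\rho\|$ whenever $\lambda$ exists.
\end{theorem}

\begin{proof}
Define $w^k\in\dR^n$ by $w^k_j:=(e^k)^T\nabla^2G_j(x^*)\,e^k/\|e^k\|^2$. Taylor's formula at $x^*$ gives $q_k=\frac12\|w^k\|+o(1)$. The Rayleigh quotient $w_j^k$ lies in $I_j$, so $\mu_j\le|w^k_j|\le\rho_j$. Hence $\|\mu\|\le\|w^k\|\le\|\rho\|$.
\end{proof}

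\section{Examples}\label{sec:ex}

In each example $x^*=0$, and the iteration can be computed by hand.

\subsection{The starting point must be near the solution}\label{ss:local}

Let $n=1$, $f(x)=x/\sqrt{1+x^2}$ and $s(x)=x$. Since $f'(x)=(1+x^2)^{-3/2}$, assumptions $(H_0)$--$(H_3)$ hold with $r=2$. Here $z(x)=-x^3$. From $x^0=1\in D_1$, the iterates alternate between $1$ and $-1$.

\subsection{The error ratios need not converge}\label{ss:nolimit}

Let $n=2$, $s(x)=x$ and
\[
f(x)=\begin{bmatrix}x_1+x_2^2\\[1mm] x_2+2x_1^2\end{bmatrix},\qquad\hbox{so that}\qquad
J_f(x)=\begin{bmatrix}1&2x_2\\[1mm]4x_1&1\end{bmatrix}.
\]
As $J_f$ is affine and $\|J_f(x)-I\|\le4\|x\|$, the assumptions hold with $r=1/8$. For $|t|<1/8$, we find
\[
g(t,0)=(0,2t^2)\,,\qquad g(0,t)=(t^2,0)\,.
\]
From $x^0=(t,0)$ with $0<t<1/8$, the iterates converge quadratically to $0$, but $(q_k)=(2,1,2,1,\dots)$. So $\lambda$ can fail to exist for starting points arbitrarily close to $x^*$.

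\subsection{The asymptotic bound is sharp}\label{ss:sharp}

Let $n=1$, $a,b>0$ and $0<r<\min\{1/a,1/(2b)\}$. On $D_1$, take
\[
f(x)=x+\frac a2\,x^2,\qquad s(x)=\frac{\sqrt{1+2bx}-1}{b}\,,\qquad\hbox{so that}\quad s^{-1}(y)=y+\frac b2\,y^2.
\]
The assumptions hold with $\beta_1=a$, $\beta_2=b$, $\gamma_1=(1-ar)^{-1}$ and $\gamma_2=(1-2br)^{-1/2}$. Put $d:=-f(x)/f'(x)=-x+\frac a2x^2+O(x^3)$. Expanding the quadratic $s^{-1}$ about $s(x)$ gives
\[
g(x)=x+d+\frac b2\,(s'(x)\,d)^2=\frac{a+b}2\,x^2+O(x^3)\,.
\]
Hence $\lambda=(a+b)/2$ for all small $x^0\ne0$. Since $K\to a+b$ as $r\to0$, the factor $1/2$ in Proposition~\ref{prop:K} cannot be lowered, whatever the values of $\beta_1$ and $\beta_2$.

\section{Conclusion and Discussion}\label{sec:concl}

We have obtained the quadratic convergence of the generalized Newton method from the chain rule, the mean value inequality and the definition of the derivative. Compared with the textbook proof for $s(x)=x$, a general $s$ costs only one more term in $J_\varphi$ and the pointwise bound \eqref{eq:calm}. The constant $K$ separates the contribution $\gamma_1\beta_1$ of the equations from the contribution $\gamma_2^2\beta_2$ of the coordinates, and the last example shows that both are needed.

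Section~\ref{sec:conv} makes no use of compactness or of the inner product. It therefore applies unchanged to Fr\'echet differentiable maps between Banach spaces which satisfy $(H_0)$--$(H_3)$ with $D_2$ open.

\end{document}
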